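# Implicit B-Differentiability by Separate Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a generalized equation given by a Lipschitzian function and a closed convex set in $\mathbb R^n$. We assume that either the function or the projector on the set is B-differentiable near the point in question. We show that the solution is locally unique, and Lipschitzian in the parameter, the right-hand side and translations of the set, if and only if three conditions hold: the limiting Jacobians are coherently oriented, one linearization of the function is regular, and one linearization of the projector gives a locally injective equation. No convex hull of Jacobians is taken. If both the function and the projector are B-differentiable at the point, then so is the implicit function, and its B-derivative is found by implicit differentiation. For a polyhedral set whose critical cone has lineality at most one, coherent orientation alone suffices, and this bound on the lineality is sharp.

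**AMS (MOS) Subject Classifications:** 90C31, 90C33, 49J53, 30C65

**Key Words:** Generalized equations, implicit functions, Bouligand derivative, coherent orientation, branch set

## 1. Introduction

We study the generalized equation

$$0\in f(p,x)+N_K(x). \tag{1.1}$$

Here $f:U\times\Omega\to\mathbb R^n$ is Lipschitzian, $U$ is open in a normed space, $\Omega$ is open in $\mathbb R^n$, and $N_K$ is the normal cone operator of a closed convex set $K\subset\mathbb R^n$. We fix a solution $x_0$ for $p=p_0$. We write $\pi$ for the Euclidean projector on $K$ and put $z_0=x_0-f(p_0,x_0)$, so that $\pi(z_0)=x_0$.

Robinson [19] proved that (1.1) defines a Lipschitzian implicit function $x(p)$ if $f_x$ is continuous at $(p_0,x_0)$ and $x_0$ is *regular*. This means that the linearized equation has a locally unique solution, Lipschitzian in the right-hand side. In [20, Th. 3.2] he showed that when $K$ is polyhedral and $f$ is B-differentiable in $p$, the implicit function has a B-derivative, which solves a linear generalized equation on the critical cone.

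For smooth $f$, regularity is now well understood. Over a polyhedral set it is equivalent to a sign condition on determinants [22], and to the Aubin property [5]. Ma and Sun [12] extended the latter equivalence to $C^2$-cone reducible sets and showed that it fails for general convex sets. Ouyang and Milzarek [14] gave a criterion for definable prox-regular subdifferentials, in which a lineality space plays a part similar to the one it plays below.

For nonsmooth $f$ there are two kinds of results. Those of the first kind test the whole nonsmooth system at once. They use a strong approximation [21], the strict graphical derivative [10], or, for piecewise smooth and semismooth systems, coherent orientation together with an invertibility or index condition [6, 15, 16]. The second kind reduces the question to linear problems. The principal theorem here is due to Izmailov [7], with an extension by Cibulka and Dontchev [3]. It requires regularity for every matrix in Clarke's generalized Jacobian, which is the *convex hull* of the limiting Jacobians. This is restrictive, because the regular matrices do not form a convex set. In the special case of P-matrices and semismooth functions, the limiting Jacobians are known to suffice [24].

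Our aim is to replace the convex hull by conditions that are necessary as well as sufficient, once translations of $K$ are included among the perturbations. We assume that one of $f(p_0,\cdot)$ and $\pi$ is B-differentiable near the point in question; the other need only be Lipschitzian. We show that under coherent orientation the two sources of nonsmoothness can be tested separately, each against a *single* limiting Jacobian of the other. The resulting theorem contains [20, Th. 3.2]. Within the setting just described, its hypotheses are strictly weaker than the convex hull condition of [7], although [7] applies to more general multifunctions. For instance, at the vertex of the semidefinite cone, or at a vertex or an edge of a polyhedron, coherent orientation alone suffices for an arbitrary Lipschitzian $f$.

Section 2 reviews B-differentiability and Lipschitzian functions with positive Jacobian determinant. Section 3 describes where a sum $\alpha(x)+\beta(z)$ can fail to be locally injective, and this is the main new step. Its division into cases follows the piecewise affine theory, in which codimension two is decisive [9, 22]. Quasiregular mappings have been used before to prove injectivity without convexity, for example in [8]. Section 4 contains the implicit-function theorem and its consequences.

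## 2. Review of B-differentiability and orientation

A Lipschitzian function $g$ is *B-differentiable* at $x$ if there is a positively homogeneous function $Dg(x)$ with

$$g(x+\xi)=g(x)+Dg(x)(\xi)+o(\|\xi\|).$$

On $\mathbb R^n$ this is equivalent to directional differentiability [23]. It is also equivalent to locally uniform convergence, as $r\downarrow0$, of the rescaled functions

$$g_{x,r}(\xi)=r^{-1}[g(x+r\xi)-g(x)].$$

We write $B(a,r)$ for an open ball, and $\|\cdot\|_\infty$ for the supremum norm on the closed unit ball. A standard category argument shows that at some points the base point of the rescaling may be allowed to move.

**PROPOSITION 2.1:** *Let $g$ be Lipschitzian and B-differentiable on an open set $X\subset\mathbb R^n$. Let $E$ be a nonempty locally compact set whose closure is a compact subset of $X$. Then there is $x^*\in E$ such that $g_{x_j,r_j}\to Dg(x^*)$ locally uniformly whenever $x_j\in E$, $x_j\to x^*$ and $0<r_j\to0$.*

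**Proof:** For positive integers $k$ and large $m$, let

$$E_{km}=\{x\in E:\ \|g_{x,r}-g_{x,s}\|_\infty\le 1/k\ \text{ for all } r,s\in(0,1/m]\}.$$

For fixed $k$ these sets are closed in $E$ and cover $E$. By Baire's theorem the union of their interiors relative to $E$ is open and dense in $E$. Hence some $x^*$ belongs to this union for every $k$.

Given $k$, choose $m$ with $x^*$ in the relative interior of $E_{km}$. For large $j$,

$$\|g_{x_j,r_j}-Dg(x^*)\|_\infty\le \tfrac1k+\|g_{x_j,1/m}-g_{x^*,1/m}\|_\infty+\tfrac1k ,$$

and the middle term tends to zero. This proves convergence on the unit ball. The identity $g_{x,r}(\xi)=R\,g_{x,Rr}(\xi/R)$ gives it on every ball. ∎

Now fix $N\ge2$ and positive constants $\ell,\delta$. We call a function $G$ from an open set $O\subset\mathbb R^N$ to $\mathbb R^N$ *oriented* if it has Lipschitz modulus $\ell$ and $\det G'\ge\delta$ almost everywhere. Such a function is quasiregular and has bounded length distortion. We shall use three known facts, in which $c=\delta/\ell^{N-1}\le\ell$.

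* **(F1)** $G$ is open and its fibers are discrete. Its index (local Brouwer degree) at each point is positive, and equals 1 exactly when $G$ is injective near that point [18, Ch. I.4]. The remaining points are the *branch points*; they form a relatively closed set.
* **(F2)** If $\overline B(a,r)\subset O$, then every path $\gamma$ that starts at $G(a)$ and has length less than $cr$ has a lift starting at $a$. Every lift of $\gamma$ has length at most $c^{-1}\operatorname{length}(\gamma)$. See [13], [18, Ch. II.3], and also [11].
* **(F3)** A locally uniform limit of oriented functions is oriented, by the weak continuity of Jacobian determinants [17].

The following consequences are familiar in that theory. We prove them in the form we need.

**PROPOSITION 2.2:** *Let $G$ be oriented on $O$, and let $a\in O$.*

*(i) For $b$ near $a$ we have $|G(b)-G(a)|\ge c|b-a|$. Suppose $H$ is continuous, $c'<c$, and $|(H-G)(b)-(H-G)(a)|\le c'|b-a|$ for $b$ near $a$. Then $H$ and $G$ have the same index at $a$.*

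*(ii) If $G$ has no branch point in $B(a,R)\subset O$, then $|G(b)-G(b')|\ge c|b-b'|$ for all $b,b'\in B(a,cR/(8\ell))$. In particular, a locally uniform limit of oriented functions without branch points has no branch point.*

*(iii) If $G$ has index 1 at $a$, there are $\eta,\rho>0$ such that every oriented $H$ on $O$ with $\sup|H-G|\le\eta$ is injective on $B(a,\rho)$.*

*(iv) If $Y\subset\mathbb R^N$ has $(N-1)$-dimensional Hausdorff measure zero, then so has $G^{-1}(Y)$.*

**Proof:** For (i), choose a ball about $a$ containing no other preimage of $G(a)$. If $b$ is close to $a$, then by (F2) the segment from $G(b)$ to $G(a)$ has a lift that starts at $b$ and stays in this ball. The lift must end at $a$, and the bound on its length gives the inequality. The assertion about $H$ follows by a linear homotopy.

For (ii), let $\gamma_0$ be the image of the segment from $b$ to $b'$, and let $\gamma_1$ be the segment from $G(b)$ to $G(b')$. The paths $(1-s)\gamma_0+s\gamma_1$, $s\in[0,1]$, have common endpoints and length at most $cR/4$. By (F2) each has a lift starting at $b$ and lying in $B(a,R)$, where $G$ is a local homeomorphism. By the monodromy theorem these lifts have a common endpoint, which is $b'$. The length of the lift of $\gamma_1$ gives the inequality, and the inequality passes to limits.

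For (iii), take a ball $B$ about $a$ such that $G$ is injective on $\overline B\subset O$. Put $3\eta=\operatorname{dist}(G(a),G(\partial B))$. Then $H$ has degree 1 on $B$ at every point of $B(G(a),2\eta)$. Since all indices are positive, each such point has exactly one preimage in $B$. We may therefore take $\rho=\eta/\ell$.

For (iv), observe that by (i) the set $O$ is a countable union of sets on each of which $G$ has a Lipschitzian inverse. ∎

## 3. Branch points of a sum

Let $X$ and $Z$ be open in $\mathbb R^n$. Let $\alpha:X\to\mathbb R^{2n}$ and $\beta:Z\to\mathbb R^{2n}$ have Lipschitz modulus $\lambda$, and suppose that

$$\det[\,\alpha'(x)\ \ \beta'(z)\,]\ge\delta>0\quad\text{for almost all }(x,z). \tag{3.1}$$

Then $(\alpha\oplus\beta)(x,z)=\alpha(x)+\beta(z)$ is oriented, with $N=2n$ and $\ell=2\lambda$.

Call a function $g$ from an open subset of $\mathbb R^n$ to $\mathbb R^{2n}$ *admissible* if it has Lipschitz modulus $\lambda$ and satisfies (3.1) in place of $\alpha$. We write $i_g(\xi,z)$ for the index of $g\oplus\beta$ at $(\xi,z)$. Rescalings of admissible functions are admissible. By (F3), so are their locally uniform limits, and hence their B-derivatives. Proposition 2.2(i) gives two rules:

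$$i_g(\xi,\cdot)=i_{Dg(\xi)}(0,\cdot)\quad\text{if $g$ is B-differentiable at $\xi$}; \tag{3.2}$$

$$i_g(0,\cdot)=i_{\tilde g}(0,\cdot)\quad\text{if $g,\tilde g$ are positively homogeneous and }\|g-\tilde g\|_\infty<c. \tag{3.3}$$

The roles of $\alpha$ and $\beta$ can be exchanged in this discussion, after reversing one coordinate of $\mathbb R^{2n}$ if necessary.

The next proposition says that branching cannot arise merely from the interaction of the two summands.

**PROPOSITION 3.1:** *Suppose that (3.1) holds, and that either $\alpha$ is B-differentiable on $X$ or $\beta$ is B-differentiable on $Z$. Let $(x_0,z_0)$ be a branch point of $\alpha\oplus\beta$. Then either $(x,z_0)$ is a branch point for every $x$ near $x_0$, or $(x_0,z)$ is a branch point for every $z$ near $z_0$.*

**Proof:** By symmetry we may suppose that $\alpha$ is B-differentiable. Assume that neither alternative holds.

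*Step 1: choice of neighborhoods.* Consider the positively homogeneous admissible functions $g$ with $i_g(0,z_0)=1$. By the Arzelà–Ascoli theorem, there are finitely many of them such that every other one is at distance less than $c$ from one of these. Branch sets are closed, so by (3.3) there is a ball $Z'\subset Z$ about $z_0$ on which $i_g(0,\cdot)=1$ for all such $g$. By (3.2),

$$i_\alpha(x,z_0)=1\quad\Longrightarrow\quad i_\alpha(x,z)=1\ \text{ for all }z\in Z'. \tag{3.4}$$

Since the second alternative fails, there is $z_1\in Z'$ with $i_\alpha(x_0,z_1)=1$. Choose a ball $X'$ about $x_0$, with closure in $X$, such that

$$i_\alpha(x,z_1)=1\quad\text{for all }x\in X'. \tag{3.5}$$

Let $V=\{x\in X': i_\alpha(x,z_0)=1\}$ and $E=X'\cap\partial V$. The set $V$ is open, and $x_0\in E$ because the first alternative fails. Let $x^*\in E$ be the point given by Proposition 2.1, and put $g=D\alpha(x^*)$. We shall prove that

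$$i_g(0,z_0)=1. \tag{3.6}$$

By (3.2) this means $x^*\in V$, which is impossible for a boundary point of the open set $V$.

*Step 2: rescaling.* Let

$$M=\{d\in\mathbb R^n:\ g(\xi+d)=g(\xi)+g(d)\ \text{ for all }\xi\}.$$

Since $g$ is positively homogeneous, $M$ is a subspace on which $g$ is linear.

Choose $\bar x_j\in V$ converging to $x^*$. Let $x_j$ be a point of $\mathbb R^n\setminus V$ nearest to $\bar x_j$, and let $r_j=|\bar x_j-x_j|$. Then $r_j\to0$, $x_j\to x^*$, and $x_j\in E$ for large $j$. We may suppose that the unit vectors $e_j=(\bar x_j-x_j)/r_j$ converge to some $e$. Put

$$\alpha_j=\alpha_{x_j,r_j},\qquad V_j=(V-x_j)/r_j,\qquad E_j=(E-x_j)/r_j .$$

Then $\alpha_j\to g$ locally uniformly, and $B(e_j,1)\subset V_j$. Also $D\alpha_j(\xi)=D\alpha(x_j+r_j\xi)$, so (3.2) and (3.4) give

$$i_{\alpha_j}=1\quad\text{on }V_j\times Z'. \tag{3.7}$$

Suppose that $d_j\in E_j$ and $d_j\to d$ along a subsequence. The choice of $x^*$ gives

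$$\alpha_j(d_j+\xi)-\alpha_j(d_j)=\alpha_{x_j+r_jd_j,\,r_j}(\xi)\to g(\xi).$$

The left side also tends to $g(d+\xi)-g(d)$, so $d\in M$. It follows that a compact set disjoint from $M$ is disjoint from $E_j$ for large $j$.

If $M=\mathbb R^n$, then $g$ is linear. By (3.7) and Proposition 2.2(ii) we have $i_g(e,z_0)=1$, and (3.6) follows.

Otherwise, let $W$ be a component of $\mathbb R^n\setminus M$ that meets $B(e,1)$. Any point of $W$ is interior to a compact connected set $C\subset W$ that meets $B(e,1)$. For large $j$, the set $x_j+r_jC$ lies in $X'$, meets $V$, and misses $E$. Hence $C\subset V_j$. From (3.7) and Proposition 2.2(ii) we conclude that

$$i_g=1\quad\text{on }W\times Z'. \tag{3.8}$$

*Step 3: the case $\dim M=n-1$.* Here $g$ agrees with a linear function $A_+$ on the half-space $W$, and with a linear function $A_-$ on the opposite half-space. Both are admissible. They agree on $M$, so their difference has rank at most one. Consequently

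$$\det[\,(1-s)A_++sA_-\ \ \ \beta'(z)\,]$$

is affine in $s$, and the functions $(1-s)A_++sg$ are admissible for $s\in[0,1]$. Applying (3.3) along this path, and then (3.2) and (3.8) at any $\xi\in W$, we obtain

$$i_g(0,z_0)=i_{A_+}(0,z_0)=i_g(\xi,z_0)=1 .$$

*Step 4: the case $\dim M\le n-2$.* Now $W=\mathbb R^n\setminus M$. Put $H=g\oplus\beta$ and

$$Z^*=\{z\in Z': i_g(0,z)\ge2\}.$$

By (3.8) and the definition of $M$, the set of branch points of $H$ in $\mathbb R^n\times Z'$ is $M\times Z^*$. The set $Z^*$ is closed in $Z'$, and $z_1\notin Z^*$ by (3.2) and (3.5). If (3.6) fails, then $Z^*$ is nonempty, so it contains a point $z^*$ that is a limit of points of $Z'\setminus Z^*$. Put $a^*=(0,z^*)$.

We first straighten the image of the branch set. Choose $\xi_1\notin M$ at which $g$ is differentiable, and put $\Psi=g'(\xi_1)\oplus\beta$. By (3.2) and (3.8), $\Psi$ is injective near $a^*$. Since $g'(\xi_1)$ agrees with $g$ on $M$, we have

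$$\Psi=H\quad\text{on }M\times Z'. \tag{3.9}$$

Choose a ball $B$ about $a^*$, with closure in $\mathbb R^n\times Z'$, such that $\Psi$ is injective on $B$ and $a^*$ is the only preimage of $H(a^*)$ under $H$ in $\overline B$. Then choose balls $B_1$ about $0$ and $B_2$ about $z^*$ so small that $B_1\times B_2\subset B$ and the connected open set

$$Y=\Psi(B_1\times B_2)$$

misses $H(\partial B)$. Let $O=B\cap H^{-1}(Y)$. The function $H:O\to Y$ is proper and open, and its degree is $i_g(0,z^*)\ge2$. Each component of $O$ is mapped onto $Y$, and therefore contains $a^*$. Thus $O$ is connected.

Choose a ball $B_3\subset B_2\setminus Z^*$, with center $z_2$, and put

$$S=(B_1\cap M)\times(B_2\setminus B_3).$$

If $a\in O$ is a branch point of $H$, then $a\in M\times Z^*$, and $\Psi(a)=H(a)\in Y$ by (3.9). Since $\Psi$ is injective on $B$, we have $a\in B_1\times B_2$, and hence $a\in S$. The set $\Psi(S)$ is closed in $Y$. Therefore

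$$H:\ O\setminus H^{-1}(\Psi(S))\ \longrightarrow\ Y\setminus\Psi(S) \tag{3.10}$$

is a proper local homeomorphism. It is thus a covering, with $i_g(0,z^*)\ge2$ sheets.

The set $S$ lies in a subspace of dimension at most $2n-2$. By Proposition 2.2(iv), the relatively closed set removed from $O$ in (3.10) has $(2n-1)$-dimensional measure zero. Such a set cannot disconnect $O$, so the total space of the covering is connected.

The base of the covering is homeomorphic to

$$(B_1\times B_2)\setminus S=\big[(B_1\setminus M)\times B_2\big]\cup\big[B_1\times B_3\big].$$

This set is star-shaped about $(0,z_2)$, and so is simply connected. Hence (3.10) has only one sheet, a contradiction.

This establishes (3.6) in every case and proves Proposition 3.1. ∎

## 4. An implicit-function theorem

We embed (1.1) in the family

$$y\in f(p,x)+N_{K+h}(x),\qquad h,y\in\mathbb R^n. \tag{4.1}$$

Call $x_0$ *shift-regular* if, for all $(p,h,y)$ near $(p_0,0,0)$, equation (4.1) has exactly one solution in a fixed neighborhood of $x_0$, and this solution is Lipschitzian in $(p,h,y)$. Taking $h=y=0$ then gives a Lipschitzian implicit function $x(p)$ for (1.1).

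For the linear generalized equation

$$y\in f(p_0,x_0)+A(x-x_0)+N_K(x), \tag{4.2}$$

shift-regularity is the same as regularity in Robinson's sense. Indeed, $x$ solves the problem with data $(h,y)$ exactly when $x-h$ solves it with data $(0,y-Ah)$.

To apply Section 3, define

$$\alpha_p(x)=(x,f(p,x)),\qquad \beta(z)=(-\pi(z),\,z-\pi(z)),\qquad G_p=\alpha_p\oplus\beta ,$$

and put $a_0=(x_0,z_0)$. Then $G_{p_0}(a_0)=0$, and

$$G_p(x,z)=(h,y)\iff x\text{ solves (4.1) and }z=x-h+y-f(p,x). \tag{4.3}$$

If $A=f_x(p,x)$ and $Q=\pi'(z)$ exist, then

$$\det G_p'(x,z)=\det\begin{bmatrix}I&-Q\\A&I-Q\end{bmatrix}=\det(AQ+I-Q). \tag{4.4}$$

**PROPOSITION 4.1:** *The solution $x_0$ is shift-regular if and only if there are $\kappa>0$ and a ball $B$ about $a_0$ such that, for all $p$ near $p_0$,*

$$|G_p(a)-G_p(a')|\ge\kappa|a-a'|\qquad(a,a'\in B). \tag{4.5}$$

**Proof:** Suppose $x_0$ is shift-regular. For $(p,a)$ near $(p_0,a_0)$, relation (4.3) expresses $a$ as a Lipschitzian function of $(p,G_p(a))$. This gives (4.5).

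Conversely, suppose (4.5) holds and $B$ has radius $\rho$. By invariance of domain, $G_p(B)$ contains the ball of radius $\kappa\rho$ about $G_p(a_0)$. Thus for $(p,h,y)$ near $(p_0,0,0)$ the equation $G_p(a)=(h,y)$ has exactly one solution in $B$. This solution is Lipschitzian in $(p,h,y)$, by (4.5) and the Lipschitz continuity of $f$. By (4.3), each solution of (4.1) close to $x_0$ comes from a point of $B$. ∎

We shall use three nonempty compact sets of limiting Jacobians:

* $\mathcal A$ is the set of limits of $f_x(p_k,x_k)$ along sequences $(p_k,x_k)\to(p_0,x_0)$ at which this derivative exists.
* $\mathcal A_0\subset\mathcal A$ is the set of such limits with $p_k\equiv p_0$.
* $\mathcal Q$ is the set of limits of $\pi'(z_k)$ with $z_k\to z_0$.

We can now prove the main result.

**THEOREM 4.2:** *Let $f$ be Lipschitzian and let $K$ be closed and convex. Assume that*

**(H)** *either $f(p_0,\cdot)$ is B-differentiable on a neighborhood of $x_0$, or $\pi$ is B-differentiable on a neighborhood of $z_0$.*

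*Then $x_0$ is shift-regular if and only if the following three conditions hold.*

**a.** *The determinants $\det(AQ+I-Q)$, for $A\in\mathcal A$ and $Q\in\mathcal Q$, are nonzero and have the same sign.*

**b.** *For some $A\in\mathcal A_0$, the point $x_0$ is a regular solution of (4.2).*

**c.** *For some $Q\in\mathcal Q$, the function $\phi_Q(u)=f(p_0,x_0+Qu)+u-Qu$ is injective near $u=0$.*

*In that case (b) holds for every $A\in\mathcal A_0$, and (c) holds for every $Q\in\mathcal Q$.*

*If, in addition to these conditions, $f$ is B-differentiable at $(p_0,x_0)$ and $\pi$ is B-differentiable at $z_0$, then $x(\cdot)$ is B-differentiable at $p_0$. Its B-derivative $Dx(p_0)(w)$ is the unique solution $v$ of*

$$v=D\pi(z_0)\big(v-Df(p_0,x_0)(w,v)\big). \tag{4.6}$$

**Proof:** We begin with consequences of (a). If the common sign is negative, we reverse one coordinate of the range $\mathbb R^{2n}$ throughout. By (4.4) and compactness, there are balls $X$ about $x_0$ and $Z$ about $z_0$ such that, for all $p$ near $p_0$, the pair $\alpha_p,\beta$ satisfies (3.1) on $X\times Z$ with constants independent of $p$. Write $\alpha=\alpha_{p_0}$.

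Let $A=\lim f_x(p_0,x_k)\in\mathcal A_0$, and put $\hat A\xi=(\xi,A\xi)$. This function is admissible, as the limit of $\alpha'(x_k)$. By (3.2) and (3.3), we have $i_\alpha(x_k,z_0)=i_{\hat A}(0,z_0)$ for large $k$. Up to translations, $\hat A\oplus\beta$ is the function $G$ associated with (4.2). Propositions 2.2(ii) and 4.1 therefore show that, for large $k$,

$$i_\alpha(x_k,z_0)=1\iff x_0\text{ is a regular solution of (4.2)}. \tag{4.7}$$

Next let $Q=\lim\pi'(z_k)\in\mathcal Q$. Exchange the roles of $\alpha$ and $\beta$ in (3.2) and (3.3). We find that for large $k$, $i_\alpha(x_0,z_k)$ is the index at $(x_0,0)$ of the oriented function

$$\Phi(x,u)=\big(x-Qu,\ f(p_0,x)+u-Qu\big).$$

If this index is 1, then restricting $\Phi$ to $x=x_0+Qu$ shows that $\phi_Q$ is injective near $0$.

Conversely, suppose $\phi_Q$ is injective near $0$. Use the coordinates $h=x-x_0-Qu$ and $u$, and consider the homotopy

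$$(h,u)\mapsto\big(x_0+h,\ f(p_0,x_0+th+Qu)+u-Qu\big),\qquad t\in[0,1].$$

On a fixed neighborhood of the origin, each of these functions takes the value $\Phi(x_0,0)$ only at the origin. For $t=1$ we have $\Phi$. For $t=0$ we have a continuous injection, whose index is $\pm1$. The index of $\Phi$ is positive, so it equals 1. Thus, for large $k$,

$$i_\alpha(x_0,z_k)=1\iff \phi_Q\text{ is injective near }0. \tag{4.8}$$

*Sufficiency.* Assume (a), (b) and (c). By (4.7) and (4.8), neither alternative of Proposition 3.1 holds. Hypothesis (H) allows us to apply that proposition, after shrinking $X$ and $Z$. We conclude that $G_{p_0}$ has index 1 at $a_0$. Since $G_p\to G_{p_0}$ uniformly as $p\to p_0$, Proposition 2.2(iii) gives a fixed ball about $a_0$ on which $G_p$ is injective for all $p$ near $p_0$. Proposition 2.2(ii) now yields (4.5), so $x_0$ is shift-regular.

*Necessity.* Assume (4.5). At each point of $B$ where $G_p$ is differentiable we have $|\det G_p'|\ge\kappa^{2n}$, and the sign of the determinant is the index of $G_p$ there. A continuous injection of a ball has the same index at all points. By homotopy invariance, this index is also independent of $p$ near $p_0$. Passing to limits in (4.4) gives (a). Since $G_{p_0}$ is injective on $B$, relations (4.7) and (4.8) then give (b) and (c) for every choice of $A$ and $Q$.

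*The B-derivative.* For $b=(v,\zeta)$, define

$$\Gamma(w;b)=\big(v-D\pi(z_0)(\zeta),\ \ Df(p_0,x_0)(w,v)+\zeta-D\pi(z_0)(\zeta)\big).$$

By hypothesis,

$$G_{p_0+w}(a_0+b)=\Gamma(w;b)+o(\|w\|+|b|). \tag{4.9}$$

In particular, $\Gamma(w;b)=\lim_{t\downarrow0}t^{-1}G_{p_0+tw}(a_0+tb)$. Hence (4.5) implies

$$|\Gamma(w;b)-\Gamma(w;b')|\ge\kappa|b-b'|\qquad\text{for all }w,b,b'.$$

So $\Gamma(w;\cdot)$ is injective and has closed range. Its range is also open, by invariance of domain. It therefore has exactly one zero $b_*(w)$, which is positively homogeneous in $w$. Eliminating $\zeta$ shows that the first component of $b_*(w)$ is the unique solution of (4.6).

For small $w$, let $a_0+b(w)$ be the zero of $G_{p_0+w}$ in $B$. The first component of $b(w)$ is $x(p_0+w)-x_0$, and $|b(w)|=O(\|w\|)$. By (4.9),

$$\kappa\,|b(w)-b_*(w)|\le|\Gamma(w;b(w))|=o(\|w\|).$$

This proves Theorem 4.2. ∎

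Hypothesis (H) holds for every Lipschitzian $f$ if $K$ is semialgebraic, because Lipschitzian semialgebraic functions are directionally differentiable. It also holds if $K$ is $C^2$-*cone reducible*. This means that near each of its points $\bar x$, the set $K$ is the inverse image of a pointed closed convex cone under a $C^2$ submersion vanishing at $\bar x$. The projector on such a set is directionally differentiable [1, Th. 7.2; 2, Prop. 3.136]. Polyhedral sets, second-order cones and semidefinite cones belong to this class [2].

We next show that conditions (b) and (c) are often automatic.

**COROLLARY 4.3:** *Suppose that condition (a) holds.*

*(i) If $K$ is $C^2$-cone reducible, then (b) holds.*

*(ii) Suppose that for one $Q\in\mathcal Q$, the matrix $AQ+I-Q$ is nonsingular for every $A$ in the convex hull of $\mathcal A_0$. Then (c) holds.*

*(iii) If $\dim N_K(x_0)\ge n-1$, then (c) holds.*

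*In particular, if $K$ is $C^2$-cone reducible and $\dim N_K(x_0)\ge n-1$, then for every Lipschitzian $f$ condition (a) alone is equivalent to shift-regularity.*

**Proof:** For (i), take $A\in\mathcal A_0$. The function $\hat A\oplus\beta$ is oriented. By (4.3) and (F2), if $x$ near $x_0$ solves (4.2) for a small $y$, and $y'$ is also small, then (4.2) has a solution $x'$ for $y'$ with $|x'-x|\le|y'-y|/c$. This is the Aubin property. For a $C^1$ function and a $C^2$-cone reducible set, the Aubin property implies regularity by the main theorem of Ma and Sun [12]. The polyhedral case is in [5].

For (ii), let $u,u'$ be small. The mean value theorem [4, Prop. 2.6.5] gives

$$\phi_Q(u)-\phi_Q(u')=(\bar AQ+I-Q)(u-u'),$$

where the distance from $\bar A$ to the convex hull of $\mathcal A_0$ tends to zero with $u$ and $u'$. The matrix on the right is thus nonsingular when $u$ and $u'$ are small enough.

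For (iii), let $e_1,\dots,e_k$ be an orthonormal basis of the span of $N_K(x_0)$, and let $L$ be the orthogonal complement of that span. Take $\nu$ in the relative interior of $N_K(x_0)$. For small $\rho>0$, consider the set

$$x_0+\nu+\Big\{\sum_i t_ie_i:\ |t_i|\le\rho\Big\}+\{u\in L:\ |u|\le\rho^2\}.$$

On this set $|\pi-x_0|\le\rho^2$, because $\pi=x_0$ where $u=0$ and $\pi$ is nonexpansive. Integration along $e_i$ shows that the mean value of $\langle e_i,\pi'e_i\rangle$ over the set is at most $\rho$. Firm nonexpansiveness gives $|\pi'e_i|^2\le\langle e_i,\pi'e_i\rangle$. Hence the set contains a point at which $\pi'$ exists and $\sum_i|\pi'e_i|^2\le k\rho$.

Letting $\nu\to z_0-x_0$ and $\rho\to0$, we obtain $Q\in\mathcal Q$ with $Qe_i=0$ for all $i$. Thus $\operatorname{rank}Q\le n-k\le1$. For this $Q$ the determinant $\det(AQ+I-Q)$ is affine in $A$, so (a) implies the hypothesis of (ii). ∎

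For polyhedral $K$ the criterion can be written in terms of the critical cone

$$T=T_K(x_0)\cap f(p_0,x_0)^\perp,$$

where $T_K(x_0)$ is the tangent cone. Let $L=T\cap(-T)=N_K(x_0)^\perp$. For a face $F$ of $T$, let $P_F$ be the orthogonal projector on the span of $F$. Let $\det_FA$ be the determinant of $P_FA$ restricted to that span, with the value 1 if $F=\{0\}$.

**COROLLARY 4.4:** *Let $K$ be polyhedral and $f$ Lipschitzian. Then $x_0$ is shift-regular if and only if both of the following hold:*

*(i) The numbers $\det_FA$, for $A\in\mathcal A$ and $F$ a face of $T$, are nonzero and have the same sign.*

*(ii) The function $u\mapsto P_Lf(p_0,x_0+u)$ is injective on a neighborhood of $0$ in $L$.*

*If $\dim L\le1$, then (i) implies (ii). If $x_0$ is shift-regular and $f$ is B-differentiable at $(p_0,x_0)$, then $Dx(p_0)(w)$ exists and is the unique solution $v$ of*

$$0\in Df(p_0,x_0)(w,v)+N_T(v). \tag{4.10}$$

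**Proof:** For small $\zeta$ we have $\pi(z_0+\zeta)=x_0+\pi_T(\zeta)$, where $\pi_T$ is the projector on $T$ [21]. The function $\pi_T$ is piecewise linear, and its pieces are the projectors $P_F$ [22]. So $\mathcal Q$ consists of the $P_F$, and $\det(AP_F+I-P_F)=\det_FA$. Thus (a) is (i), and (c) with $Q=P_L$ is equivalent to (ii). Equation (4.6) becomes (4.10). The assertions now follow from Theorem 4.2 and Corollary 4.3. ∎

The earlier theorems can be recovered as follows. Suppose that $x_0$ is a regular solution of (4.2) for every $A$ in the convex hull of $\mathcal A$. This is the type of hypothesis used in [7]. Apply the necessity part of Theorem 4.2 to each of these linear equations. For each $A$, the determinants $\det(AQ+I-Q)$ are then nonzero and have one sign over $\mathcal Q$, and by connectedness this sign does not depend on $A$. So (a) and (b) hold, and (c) follows from Corollary 4.3(ii).

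In the setting of [20, Th. 3.2], the set $\mathcal A$ is the single matrix $f_x(p_0,x_0)$, so this argument applies. Moreover, by [20, Prop. 2.1],

$$Df(p_0,x_0)(w,v)=f_x(p_0,x_0)v+D_pf(p_0,x_0)(w).$$

Equation (4.10) is then Robinson's formula.

To see that the convex hull condition is strictly stronger than ours, take $K=\mathbb R^2_+$, $x_0=0$, and

$$f(x)=\big(x_1+(\min\{4x_2,2x_1\})_+\,,\ \ x_2+(\min\{4x_1,2x_2\})_+\big).$$

The limiting Jacobians are

$$I,\qquad 3I,\qquad \begin{bmatrix}1&4\\0&3\end{bmatrix},\qquad\begin{bmatrix}3&0\\4&1\end{bmatrix}.$$

All their principal minors are positive, so Corollary 4.4 applies. The last two matrices both occur in the interior of $K$. Their average has all entries equal to 2, and (4.2) is not regular for that matrix.

The bound $\dim L\le1$ cannot be improved for any polyhedral set. Suppose that $L$ contains a plane, which we identify with $\mathbb C$. Keeping the value $f(x_0)$ fixed, define

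$$f(x_0+u+u')=f(x_0)+u^2/|u|+u'\qquad(u\in\mathbb C,\ u'\perp\mathbb C),$$

where the quotient is $0$ at $u=0$. The span of every face of $T$ contains this plane, so $\det_FA=2$ for all $A\in\mathcal A$ and all $F$. Conditions (a) and (b) therefore hold. However, for each small nonzero $y\in\mathbb C$, both points $x_0+u$ with $u^2/|u|=y$ solve (4.1) with $h=0$.

Finally, we note two limits of Theorem 4.2. The necessity of (a) depends on allowing translations of $K$. For $K=\mathbb R_+$ and $f(x)=|x|$, the equation with $h=0$ has a unique Lipschitzian solution, although (a) fails. Also, hypothesis (H) is used only through Proposition 3.1, and we do not know whether that proposition remains true when both summands are merely Lipschitzian.
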